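# Error bounds for vector network equilibria with a polyhedral ordering cone: a dichotomy and a universality theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study error bounds for the set of network flows in which no used path is strictly dominated with respect to a pointed polyhedral cone with nonempty interior. We prove a dichotomy for smooth separable arc costs whose derivatives are nonzero and lie in a prescribed convex subcone $Q$ of the ordering cone. If $Q$ is a ray, then on every network the equilibrium set is connected and a regularized gap function gives a square-root error bound. If $Q$ is not a ray, then there is a series-parallel network on which no continuous merit function of the flow and the path costs gives an error bound for all such costs. In that case quadratic costs on series-parallel networks also realize every compact semialgebraic set, up to homeomorphism, as a union of components of the equilibrium set. Under strong monotonicity and Lipschitz assumptions, we recover the square-root bound on extension-parallel networks, and on all networks if the gap function is computed with a dilated cone. The results are applied to bi-objective traffic assignment.

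**Keywords** Vector network equilibrium problem · Regularized gap function · Error bound · Polyhedral cone · Universality

**Mathematics Subject Classification** 90C29 · 90C31 · 90C33 · 90B20

## 1 Introduction

Equilibrium problems provide the standard description of congested networks, beginning with the principle of Wardrop [21]. When travellers compare routes by several criteria, this principle asks that no dominated route be used; see Chen and Yen [4] and Chen, Goh and Yang [3]. Given a set $\mathbf H$ of feasible path flows, vector path costs $\mathcal T_k$ and an ordering cone $\mathcal G$, the problem reads

$$\text{(VNE): find } f\in\mathbf H \text{ such that }\ \mathcal T_k(f)-\mathcal T_l(f)\in\operatorname{int}(\mathcal G)\ \Longrightarrow\ f_k=0$$

for all paths $k,l$ joining the same origin-destination pair.

An error bound estimates the distance from a point to the solution set by a computable quantity. For variational inequalities, such estimates are provided by the regularized gap function of Fukushima [7] and its Moreau–Yosida regularization [22]. Charitha and Dutta [2] obtained them for strongly monotone vector variational inequalities. For a single criterion, the theory of Luo and Tseng [16] allows the costs to be strongly monotone in the arc flows only, which is the natural assumption in a network.

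Hung, Novo and Tam [13] developed error bounds for problems ordered by a polyhedral cone and applied them to networks. Their estimates concern a vector variational inequality whose solutions solve (VNE), and their hypotheses force this inequality to have exactly one solution. The solution set of (VNE) is in general much larger. Its description has proved delicate: Li, Yang and Chen [14] gave a counterexample to necessary conditions stated in [3,8], and replaced them by other scalar characterizations. Luc and Phuong [15] constructed optimization problems whose solutions are exactly the vector equilibria, and Wang and Ehrgott [20] studied the time-toll model through time surplus maximization. We know of no result that decides when the distance to the whole solution set of (VNE) admits an error bound for nonlinear monotone costs.

In this paper we show that the answer depends on the directions in which congestion moves the cost vectors. Let $\mathcal G$ be a pointed polyhedral cone with nonempty interior, and let $Q\neq\{0\}$ be a convex subcone. Consider all smooth separable arc costs with derivatives in $Q\setminus\{0\}$. Our main result, Theorem 3.6, is the following dichotomy.

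- If $Q$ is a ray, then on every network the solution set of (VNE) is connected, and the distance to it is at most a constant times the square root of a regularized gap function.
- If $Q$ is not a ray, however narrow it is, both conclusions fail on series-parallel networks with one origin-destination pair. On one such network, no continuous merit function of the flow and the path costs gives an error bound for all the costs considered.

In the second case, quadratic costs already produce every compact semialgebraic set, up to homeomorphism, as a union of components of the solution set. They also produce Hölder exponents that are exponentially small in the number of arcs. This is a universality theorem in the spirit of Mnëv [18] and Datta [5], obtained under assumptions that give a unique equilibrium arc flow when there is only one criterion. It implies that (VNE) cannot in general be reformulated as a monotone vector variational inequality on a compact convex set.

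We also prove two error bounds which do not require a common direction of congestion. The first holds on every network with Lipschitz costs having one strongly monotone scalarization, and uses the gap function of a dilated cone in the sense of Henig [10]. The second holds on extension-parallel networks with one origin-destination pair and separable, Lipschitz, strongly increasing costs.

Section 2 describes the problem and collects the tools. Section 3 introduces the gap function and proves the error bounds, the universality theorem and the dichotomy. Section 4 applies them to bi-objective traffic assignment, and Sect. 5 concludes.

## 2 Preliminaries and notations

Let $A\in\mathbb R^{p\times m}$ have rank $m$ and nonzero rows $a_1,\dots,a_p$. We assume that the pointed cone $\mathcal G_A=\{y\in\mathbb R^m:Ay\ge0\}$ has nonempty interior, and we put
$$\phi_A(y)=\min_{1\le i\le p}\langle a_i,y\rangle .$$
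The function $\phi_A$ is Lipschitz and superadditive, and $\operatorname{int}(\mathcal G_A)=\{y:\phi_A(y)>0\}$.

A *network* is a finite directed graph with $\nu$ arcs, parallel arcs being allowed, and a finite set $\mathcal W$ of origin-destination (O-D) pairs. Each $w\in\mathcal W$ has a demand $\hat d_w>0$ and a nonempty set $\mathcal P_w$ of available simple paths. Let $\mathcal P$ be the disjoint union of the sets $\mathcal P_w$, let $N=|\mathcal P|$, and write $k\sim l$ if $k$ and $l$ belong to the same $\mathcal P_w$. The arc-path incidence matrix is $\Delta$, with columns $\chi_k$. The feasible path flows form the polytope
$$\mathbf H=\Big\{f\in\mathbb R^N_+:\sum_{k\in\mathcal P_w}f_k=\hat d_w\ \ \forall w\in\mathcal W\Big\}.$$
Given continuous arc costs $c_e:\Delta\mathbf H\to\mathbb R^m$, the path costs are $\mathcal T_k(f)=\sum_{e\in k}c_e(\Delta f)$. The costs are *separable* if $c_e(v)$ depends only on $v_e$.

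**Definition 2.1** (see [13]) A path $k$ is *dominated* by $l\sim k$ at $f$ if $\mathcal T_k(f)-\mathcal T_l(f)\in\operatorname{int}(\mathcal G_A)$. A flow $f\in\mathbf H$ is a *$\mathcal G_A$-equilibrium* if no path with $f_k>0$ is dominated. The set of these flows is denoted by $\mathbf E$.

**Definition 2.2** Let $Q\ne\{0\}$ be a convex cone contained in $\mathcal G_A$. Separable costs are *$Q$-costs* if each $c_e$ is of class $C^\infty$ on $[0,\sum_w\hat d_w]$ and $c_e'\in Q\setminus\{0\}$ on this interval.

A *series-parallel* network is obtained from single arcs by series and parallel compositions. It is *extension-parallel* if one of the two parts in each series composition is a single arc [12]. Whenever we use these terms, there is one O-D pair, formed by the two terminals, and all paths are available.

Norms are Euclidean unless indicated, and $d(x,D)$ is the distance from $x$ to a set $D$. The letters $C,C_1,C_2,\dots$ denote positive constants that may depend on the data but not on the flow under consideration.

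**Lemma 2.1** (see [11] and [19, Theorem 10.5]) *For every matrix $D$ there is a constant $C$, depending only on $D$, with the following properties.*

(i) *If $X_b=\{x:Dx\le b\}$ is nonempty, then $d(x,X_b)\le C\|(Dx-b)_+\|$ for all $x$.*

(ii) *If a linear function attains its maximum on $X_b$ and on $X_{b'}$, then every maximizer on $X_b$ lies within $C\|b-b'\|$ of a maximizer on $X_{b'}$.*

**Lemma 2.2** *Let $X\subset\mathbb R^n$ be nonempty, compact and convex, let $Y$ be a connected subset of a Euclidean space, and let $F:X\times Y\to\mathbb R^n$ be continuous. Then the sets*
$$S(y)=\{x\in X:\langle F(x,y),x'-x\rangle\ge0\ \ \forall x'\in X\}$$
*are nonempty, and $S$ has closed graph. If every $F(\cdot,y)$ is monotone, then $\bigcup_yS(y)$ is connected.*

*Proof* Existence, and convexity of $S(y)$ in the monotone case, are classical [6, Chapter 2]. The graph is closed by continuity, so $S$ is upper semicontinuous. An upper semicontinuous map with nonempty connected values sends connected sets to connected sets. □

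On $\mathbf H$, the variational inequality for a map $F$ says that each used path minimizes $F_k$ within its O-D pair. Taking $F_k=\langle a_1,\mathcal T_k\rangle$ shows that $\mathbf E\neq\emptyset$.

The following example shows that $\mathbf E$ differs from the set estimated in [13].

**Example 2.1** Let $A$ be the identity matrix of size 2. Take three parallel arcs, unit demand, and $c_k=v_k(1,1)+b_k$ with $b_1=(0,10)$, $b_2=(10,0)$, $b_3=(7,7)$. No path is ever dominated, so $\mathbf E=\mathbf H$. However, $\frac12(\mathcal T_1+\mathcal T_2)-\mathcal T_3$ always has negative components. Hence every solution of the vector variational inequality
$$\sum_k(h_k-f_k)\mathcal T_k(f)\notin-\operatorname{int}(\mathcal G_A)\qquad\forall h\in\mathbf H$$
has $f_3=0$.

## 3 Main results

We first introduce a gap function whose zero set is $\mathbf E$. For $f\in\mathbf H$ and a fixed $\gamma>0$, put
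$$\sigma_k(f)=\max_{l\sim k}\phi_A\big(\mathcal T_k(f)-\mathcal T_l(f)\big),\qquad r(f)=\max_{k\in\mathcal P}\min\{f_k,\sigma_k(f)\},$$
$$\Theta_\gamma(f)=\max_{h\in\mathbf H}\big\{\langle\sigma(f),f-h\rangle-\gamma\|f-h\|^2\big\}.\tag{1}$$
Related nonlinear scalarizations appear in [14,15]. We have $\sigma_k\ge0$, with strict inequality exactly when $k$ is dominated. Each $\mathcal P_w$ contains a path with $\sigma_k(f)=0$, namely a minimizer of $\langle a_1,\mathcal T_k(f)\rangle$.

**Proposition 3.1** *The function $\Theta_\gamma$ is continuous, and*
$$\min\Big\{\frac12,\frac1{8\gamma}\Big\}\,r(f)^2\le\Theta_\gamma(f)\le\langle\sigma(f),f\rangle\qquad\forall f\in\mathbf H.\tag{2}$$
*In particular, $\Theta_\gamma$ is nonnegative and vanishes exactly on $\mathbf E$.*

*Proof* Continuity follows from the compactness of $\mathbf H$. The upper bound follows from $\langle\sigma(f),h\rangle\ge0$. For the lower bound, let $k$ attain $r=r(f)$. Move the amount $s=r\min\{1,1/(4\gamma)\}$ from $k$ to a path $l\sim k$ with $\sigma_l(f)=0$. This gives $\Theta_\gamma(f)\ge sr-2\gamma s^2\ge sr/2$. □

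**Lemma 3.1** *Suppose that the costs are Lipschitz. For each $f\in\mathbf H$ there is $\tilde f\in\mathbf H$ such that $\|f-\tilde f\|\le Cr(f)$, and $\sigma_k(\tilde f)\le Cr(f)$ whenever $\tilde f_k>0$.*

*Proof* A path with $\sigma_k(f)>r(f)$ carries at most $r(f)$. Move all its flow to a path $l\sim k$ with $\sigma_l(f)=0$. Doing this for all such paths gives $\tilde f$, and the second estimate follows because $\sigma$ is Lipschitz. □

Our first error bound uses the following hypothesis, which does not require separability.

$(\mathcal H_1)$: $c_e(v)=\tau_e(v)u+b_e$, where $u\in\mathcal G_A\setminus\{0\}$, $b_e\in\mathbb R^m$, the map $\tau:\Delta\mathbf H\to\mathbb R^\nu$ is Lipschitz, and there are $\mu>0$ and $\kappa\ge1$ with
$$\langle\tau(v)-\tau(v'),v-v'\rangle\ge\mu\|v-v'\|^{1+\kappa}\qquad\forall v,v'\in\Delta\mathbf H.$$

**Theorem 3.1** *Under $(\mathcal H_1)$, the set $\mathbf E$ is connected and*
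$$d(f,\mathbf E)\le C_1\,r(f)^{1/\kappa}\le C_2\,\Theta_\gamma(f)^{1/(2\kappa)}\qquad\forall f\in\mathbf H.$$

*Proof* Put $b^k=\sum_{e\in k}b_e$ and $t_k(f)=\langle\tau(\Delta f),\chi_k\rangle$. The set $I=\{i:\langle a_i,u\rangle>0\}$ is nonempty, since $Au\ge0$ and $Au\ne0$. Let $\omega_{kk}=0$. For distinct paths $k\sim l$, let
$$\omega_{kl}=\max_{i\in I}\frac{\langle a_i,b^l-b^k\rangle}{\langle a_i,u\rangle}\quad\text{if }\langle a_i,b^k-b^l\rangle>0\text{ for all }i\notin I,$$
and let $\omega_{kl}=+\infty$ otherwise. Then $\omega_{kj}\le\omega_{kl}+\omega_{lj}$, and $k$ is dominated by $l$ exactly when $t_k-t_l>\omega_{kl}$.

Suppose that $\xi=t_k-t_l-\omega_{kl}>0$. Then $\langle a_i,\mathcal T_k-\mathcal T_l\rangle\ge\langle a_i,u\rangle\xi$ for $i\in I$. For $i\notin I$, this inner product is one of finitely many positive constants. Since $\xi$ is bounded above on $\mathbf H$, we obtain
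$$t_k(f)-t_l(f)-\omega_{kl}\le C\sigma_k(f)\qquad\forall f\in\mathbf H,\ k\sim l.\tag{3}$$

For $y\in\mathbb R^\nu$, define $\pi_k(y)=\min_{l\sim k}\{\langle y,\chi_l\rangle+\omega_{kl}\}$. These functions are finite and continuous, and the triangle inequality gives
$$\pi_k(y)\le\langle y,\chi_k\rangle,\qquad \pi_k(y)-\pi_l(y)\le\omega_{kl}.\tag{4}$$
Let $S(y)$ be the set of $g\in\mathbf H$ that solve the monotone variational inequality
$$\langle\Delta^\top\tau(\Delta g)-\pi(y),h-g\rangle\ge0\qquad\forall h\in\mathbf H.\tag{5}$$
If $g\in S(y)$ and $g_k>0$, then $t_k(g)-t_l(g)\le\pi_k(y)-\pi_l(y)\le\omega_{kl}$ for all $l\sim k$. Thus $S(y)\subset\mathbf E$. Conversely, if $f\in\mathbf E$ and $y=\tau(\Delta f)$, then $t_k(f)-\pi_k(y)$ is nonnegative and vanishes on used paths, so $f\in S(y)$. Hence $\mathbf E=\bigcup_yS(y)$, which is connected by Lemma 2.2.

Now fix $f\in\mathbf H$, put $r=r(f)$, and take $\tilde f$ from Lemma 3.1. Let $U$ be its support and $v=\Delta\tilde f$. The polyhedron
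$$Y_U=\{y:\langle y,\chi_k-\chi_l\rangle\le\omega_{kl}\ \ \forall k\in U,\ l\sim k\}$$
is nonempty, since it contains the vector $(-\langle a_i,b_e\rangle/\langle a_i,u\rangle)_e$ for any $i\in I$. There are finitely many sets $U$. So (3) and Lemma 2.1(i) give $\bar y\in Y_U$ with $\|\bar y-\tau(v)\|\le Cr$.

Put $\pi=\pi(\bar y)$. The first inequality in (4) is an equality for $y=\bar y$ and $k\in U$, so
$$\langle\Delta^\top\bar y-\pi,h-\tilde f\rangle\ge0\qquad\forall h\in\mathbf H.\tag{6}$$
Choose $g\in S(\bar y)$ and let $v'=\Delta g$. Adding (5) with $h=\tilde f$ to (6) with $h=g$ yields
$$\mu\|v'-v\|^{1+\kappa}\le\langle\tau(v')-\tau(v),v'-v\rangle\le\langle\bar y-\tau(v),v'-v\rangle .$$
Therefore $\|v'-v\|\le Cr^{1/\kappa}$.

By (6), $\tilde f$ maximizes $\langle\pi,\cdot\rangle$ on $\{h\in\mathbf H:\Delta h=v\}$. By (5), $g$ maximizes it on $\{h\in\mathbf H:\Delta h=v'\}$, and every maximizer on the latter set belongs to $S(\bar y)$. The constant in Lemma 2.1(ii) does not depend on $\pi$, so $d(\tilde f,\mathbf E)\le C\|v-v'\|$. Since $r$ is bounded on $\mathbf H$, the first inequality of the theorem follows. The second follows from (2). □

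The representation by (5) is in the spirit of the time surplus functions of [20]. The correction of $\tau(v)$ to $\bar y$ is what gives the exponent $1/\kappa$.

For costs without a common direction, we first obtain a bound by dilating the cone. Let $B$ be a second matrix satisfying the assumptions made on $A$, with
$$\mathcal G_A\setminus\{0\}\subset\operatorname{int}(\mathcal G_B).\tag{7}$$
For example, the rows of $B$ may be $a_i+\rho\sum_ja_j$ with any $\rho>0$; compare [9]. Let $r^B$ and $\Theta^B_\gamma$ be defined with $B$ in place of $A$. They vanish on the set of $\mathcal G_B$-equilibria, which is a nonempty subset of $\mathbf E$. We assume:

$(\mathcal H_2)$: The costs are Lipschitz, and there is a nonzero $\lambda\in A^\top\mathbb R^p_+$ such that $\tau(v)=(\langle\lambda,c_e(v)\rangle)_e$ is strongly monotone on $\Delta\mathbf H$.

All $Q$-costs satisfy $(\mathcal H_2)$ with $\lambda=\sum_ia_i$.

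**Theorem 3.2** *Under $(\mathcal H_2)$ and (7), on every network,*
$$d(f,\mathbf E)\le C_1\,r^B(f)\le C_2\sqrt{\Theta^B_\gamma(f)}\qquad\forall f\in\mathbf H.$$

*Proof* By (7) and the compactness of the unit sphere, there is $\varepsilon>0$ such that
$$\phi_B(y)\le\varepsilon\|y\|\ \Longrightarrow\ \phi_A(y)\le-\varepsilon\|y\|.\tag{8}$$
We may assume that $r^B(f)>0$. Lemma 3.1, applied to $B$, gives $\tilde f$ and $s_0=Cr^B(f)$ such that $\|f-\tilde f\|\le s_0$, and $\phi_B(\mathcal T_k(\tilde f)-\mathcal T_l(\tilde f))\le s_0$ whenever $\tilde f_k>0$ and $l\sim k$.

Let $\Lambda\ge\max\{2,1/\varepsilon\}$ be a constant to be fixed below. The constants $C_3,C_4,C_5$ will not depend on it. By the pigeonhole principle, there is $s\in[s_0,\Lambda^{N^2}s_0]$ such that none of the numbers $\|\mathcal T_k(\tilde f)-\mathcal T_l(\tilde f)\|$ lies in $(s,\Lambda s]$. Write $k\approx l$ if $k\sim l$ and this number is at most $s$. Since $\Lambda\ge2$, this is an equivalence relation.

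Let $\mathbf H'$ consist of the flows that give each equivalence class the same total flow as $\tilde f$. Let $g$ solve the variational inequality on $\mathbf H'$ for the map $\Delta^\top\tau(\Delta\,\cdot)$, and put $v=\Delta\tilde f$, $v'=\Delta g$.

The vector $v-v'$ lies in the span of the vectors $\chi_k-\chi_l$ with $k\approx l$. For each of these, $|\langle\tau(v),\chi_k-\chi_l\rangle|\le\|\lambda\|s$. There are finitely many partitions of $\mathcal P$. Hence, with $\mu$ the modulus of strong monotonicity,
$$\mu\|v-v'\|^2\le\langle\tau(v)-\tau(v'),v-v'\rangle\le\langle\tau(v),v-v'\rangle\le C_3s\|v-v'\|.$$
Every flow in $\mathbf H'$ with arc flow $v'$ solves the same variational inequality. By Lemma 2.1(i), we may therefore choose $g$ with $\|g-\tilde f\|\le C_4s$.

We claim that $g\in\mathbf E$. Let $g_k>0$ and $l\sim k$. If $l\approx k$, then $\langle\lambda,\mathcal T_k(g)-\mathcal T_l(g)\rangle\le0$. As $\lambda$ is positive on $\operatorname{int}(\mathcal G_A)$, the path $l$ does not dominate $k$.

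If $l\not\approx k$, choose $k_0\approx k$ with $\tilde f_{k_0}>0$ and put $y=\mathcal T_{k_0}(\tilde f)-\mathcal T_l(\tilde f)$. Then $\|y\|>\Lambda s$ and $\phi_B(y)\le s\le\varepsilon\|y\|$. By (8) and Lipschitz continuity,
$$\phi_A\big(\mathcal T_k(g)-\mathcal T_l(g)\big)\le\phi_A(y)+C_5s\le(C_5-\varepsilon\Lambda)s.$$
This is negative once we fix $\Lambda>C_5/\varepsilon$, which proves the claim. Thus $d(f,\mathbf E)\le(1+C_4\Lambda^{N^2})s_0$, and (2) completes the proof. □

No dilation is needed on extension-parallel networks. The proof rests on a quantitative form of a path comparison property of these networks; compare Milchtaich [17].

**Theorem 3.3** *Let the network be extension-parallel. Suppose that the costs are separable and Lipschitz, and that for some $\mu>0$ we have $\phi_A(c_e(s)-c_e(t))\ge\mu(s-t)$ for all arcs $e$ and all $s\ge t$. Then $\mathbf E$ is contractible and*
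$$d(f,\mathbf E)\le C_1\,r(f)\le C_2\sqrt{\Theta_\gamma(f)}\qquad\forall f\in\mathbf H.$$

*Proof* We first find $\eta>0$ such that, for any distinct $f,g\in\mathbf H$, some path $k$ satisfies
$$f_k-g_k\ge\eta\|f-g\|,\qquad\phi_A\big(\mathcal T_k(f)-\mathcal T_k(g)\big)\ge\eta\|f-g\|.\tag{9}$$
By induction on the construction of the network, the sets $\{k:e\in k\}$ are pairwise nested or disjoint and include all singletons. Together with $\mathcal P$, they form a rooted tree of fewer than $2N$ sets.

Put $z(X)=\sum_{k\in X}(f_k-g_k)$, and let $\zeta$ be the maximum of $|z(X)|$ over the tree. Fix $\Lambda\ge\max\{2,N\}$. There is $s\in[\Lambda^{-2N}\zeta,\zeta/\Lambda]$ such that each set of the tree is either *small*, meaning $|z(X)|\le s/\Lambda$, or *large*, meaning $|z(X)|>s$. The root is small.

Take a maximal large set. Its parent is small and has at most $N$ children, so some child has $z>s$. Any set with $z>s$ that is not a singleton also has a child with $z>s$. Descending, we reach a path $k$ with $f_k-g_k>s$ such that $z(X)\ge-s/\Lambda$ for every set $X$ of the tree containing $k$. If $L$ is a common Lipschitz constant of the functions $\langle a_i,c_e\rangle$, then
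$$\phi_A\big(\mathcal T_k(f)-\mathcal T_k(g)\big)\ge\mu s-\nu Ls/\Lambda .$$
Choosing $\Lambda\ge2\nu L/\mu$ proves (9).

For $f\in\mathbf H$, let $\Psi_f(y)=\max_l\phi_A(y-\mathcal T_l(f))$. Then
$$\Psi_f(y+y')\ge\Psi_f(y)+\phi_A(y'),\qquad\Psi_f(\mathcal T_k(f))=\sigma_k(f).$$
By Lemma 2.2, there is $g\in\mathbf H$ whose used paths minimize $\Psi_f(\mathcal T_k(g))$. The inequality above shows that $g\in\mathbf E$.

The flow $g$ is unique. Indeed, if $g'\neq g$ were another one, (9) would give $\min_k\Psi_f(\mathcal T_k(g))>\min_k\Psi_f(\mathcal T_k(g'))$, and also the reverse inequality. Thus $f\mapsto g$ is a map with closed graph, and so it is continuous.

Suppose that $g\ne f$. Applying (9) to the pair $(g,f)$ gives a path $l$ with $g_l>0$ and $\Psi_f(\mathcal T_l(g))\ge\sigma_l(f)\ge0$. Hence $\Psi_f(\mathcal T_k(g))\ge0$ for every $k$. Applying (9) to $(f,g)$ now gives a path $k$ for which both $f_k$ and $\sigma_k(f)$ are at least $\eta\|f-g\|$.

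So $\|f-g\|\le r(f)/\eta$, which with (2) gives the error bound. It also shows that $f\mapsto g$ retracts the convex set $\mathbf H$ onto $\mathbf E$. □

We now turn to series-parallel networks. Let $\Sigma_n=\{y\in\mathbb R^n_+:\sum_iy_i=1\}$. Call a function $P$ on $\mathbb R\times\mathbb R^n$ *admissible* if
$$P(t,y)=\sum_{I\in\mathcal I}h_I\Big(t+\sum_{i\in I}y_i\Big),$$
where $\mathcal I$ is a nonempty family of subsets of $\{1,\dots,n\}$ and $h_I\in C^\infty(\mathbb R)$. The empty subset is allowed. The next proposition turns admissible inequalities into equilibrium conditions.

**Proposition 3.2** *Suppose that $Q$ is not a ray, and let $P_1,\dots,P_q$ be admissible, with families $\mathcal I_1,\dots,\mathcal I_q$. There are a series-parallel network with $Q$-costs, disjoint sets of paths $\mathcal R_1,\dots,\mathcal R_q,\{o_1,\dots,o_n\}$, and paths $k^*_\alpha\in\mathcal R_\alpha$, such that the demand is $\hat d=1+\sum_\alpha|\mathcal R_\alpha|$ and the following statements hold.*

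*For $y\in\Sigma_n$, let $f^y$ be the flow equal to $1$ on each path of $\bigcup_\alpha\mathcal R_\alpha$, to $y_i$ on $o_i$, and to $0$ elsewhere. Let $\mathbf O$ be the set of flows that are positive on all of $\bigcup_\alpha\mathcal R_\alpha$.*

(i) *$\Theta_\gamma(f^y)\le C\sum_\alpha\max\{P_\alpha(0,y),0\}$ for all $y\in\Sigma_n$.*

(ii) *Every $f\in\mathbf E\cap\mathbf O$ satisfies*
$$\sum_{k\in\mathcal R_\alpha}(f_k-1)^2+P_\alpha\big(f_{k^*_\alpha}-1,(f_{o_i})_i\big)\le0,\qquad\alpha=1,\dots,q.$$

(iii) *$\|f-f'\|\le\|\Delta f-\Delta f'\|$ for all $f,f'\in\mathbf E\cup\{f^y:y\in\Sigma_n\}$.*

(iv) *The number of arcs is at most $C_0(n+\sum_\alpha|\mathcal I_\alpha|)$, where $C_0$ depends only on $A$ and $Q$. The costs are polynomials of degree at most two if all the functions $h_I$ are.*

*Proof* **Step 1: two facets and two directions.** Choose linearly independent $u',u''\in Q$ and put $u=u'+u''$. The rows of $A$ that define facets of $\mathcal G_A$ span $\mathbb R^m$. So two of them, say $a_1$ and $a_2$, have linearly independent restrictions to $\operatorname{span}\{u',u''\}$. Both are positive at $u$. Rescaling the rows changes each $\sigma_k$ by a bounded factor, so we may assume that $\langle a_1,u\rangle=\langle a_2,u\rangle=1$.

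Take $\tilde u\in\operatorname{span}\{u',u''\}$ with $\langle a_1,\tilde u\rangle=1$ and $\langle a_2,\tilde u\rangle=-1$. Fix an integer $M\ge2$ so large that, for
$$\varepsilon=\frac2{2M-1},$$
both $u_1=u+\varepsilon\tilde u$ and $u_2=u-\varepsilon\tilde u$ are positive combinations of $u'$ and $u''$. For $i,i'\in\{1,2\}$, the number $\langle a_i,u_{i'}\rangle$ equals $1+\varepsilon$ if $i=i'$ and $1-\varepsilon$ otherwise.

For $i=1,2$, let $z_i$ be a relative interior point of the facet defined by $a_i$. Each row of $A$ is either a positive multiple of $a_i$ or positive at $z_i$. In particular,
$$\langle a_1,z_2\rangle>0,\qquad\langle a_2,z_1\rangle>0,\qquad z_1+z_2\in\operatorname{int}(\mathcal G_A).\tag{10}$$

**Step 2: the network.** Take disjoint index sets $J_1,\dots,J_q$ with $2M$ elements each. Give each index $j$ a type $i(j)\in\{1,2\}$, so that $J_\alpha$ has $M$ indices of each type. For $j,j'\in J_\alpha$, put
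$$s_{jj'}=\begin{cases}0&\text{if }j=j',\\ 1&\text{if }j\neq j'\text{ and }i(j)=i(j'),\\-1&\text{if }i(j)\ne i(j').\end{cases}$$
Introduce symbols $k_j,l_j$, called *partners*, and symbols $o_1,\dots,o_n$. Let $\mathcal R_\alpha=\{k_j,l_j:j\in J_\alpha\}$, and let $\mathcal R$ be the set of all the symbols. Fix $j_\alpha\in J_\alpha$ and put $k^*_\alpha=k_{j_\alpha}$, $l^*_\alpha=l_{j_\alpha}$.

A *stage* is a partition of $\mathcal R$. It is realized by a bundle of parallel arcs, one for each block. We use the following stages.

- (S0) One stage is the partition into singletons.
- (S1) For each $\alpha$ and each $j'\in J_\alpha$, there is a stage with three blocks. The first is $X^+_{j'}=\{k_j:s_{jj'}=1\}\cup\{l_j:s_{jj'}=-1\}$. The second is the set $X^-_{j'}$ of the partners of these symbols. The third is the remainder.
- (S2) For each $\alpha$ and each $I\in\mathcal I_\alpha$, there are two stages with three blocks. With $O_I=\{o_i:i\in I\}$, one consists of $\{k_\alpha^*\}\cup O_I$, $\{l_\alpha^*\}$ and the remainder. The other consists of $\{k_\alpha^*\}$, $\{l_\alpha^*\}\cup O_I$ and the remainder.

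Connect all the stages in series to form a *chain*. Identify each symbol with the path that chooses, in every stage, the block containing it. We call these paths *routes*.

Each pair $\{k_j,l_j\}$ and each singleton $\{o_i\}$ is called a *group*. Number the groups $1,\dots,\Gamma$. Finally, add $\Gamma+1$ single arcs in parallel with the chain, called *bypasses* and numbered $0,\dots,\Gamma$. The resulting network is series-parallel and satisfies the bound in (iv). The demand is $\hat d=4Mq+1$.

**Step 3: the flow-dependent part of the costs.** Write $v$ for the flow on the arc in question, and let $\vartheta>0$ be small.

- In (S0), the arcs $k_j$ and $l_j$ have costs $(\eta_jv+\vartheta(v-1)^2)u$ and $(\eta_jv-\vartheta(v-1)^2)u$, respectively. Here $\eta_j=1/2$ if $j$ is one of the $j_\alpha$, and $\eta_j=1$ otherwise.
- In (S1), the arcs $X^+_{j'}$ and $X^-_{j'}$ have cost $v\,u_{i(j')}$.
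- In (S2), the four blocks other than the remainders have cost $vu/(4|\mathcal I_\alpha|)$. The block $\{k^*_\alpha\}\cup O_I$ of the first stage has the additional term $\vartheta h_I(v-1)u$, where $h_I$ is the corresponding term of $P_\alpha$.
- All other arcs have cost $vu$.

Fix $\vartheta$ so small that every derivative on $[0,\hat d]$ is a positive multiple of $u$, $u_1$ or $u_2$. These are $Q$-costs, and they satisfy (iv).

**Step 4: the constant part of the costs.** Add $Rz_{i(j)}$ to the cost of the arc $k_j$ of (S0), where $R$ is large.

Next we assign integer weights to the arcs of the chain. Number the stages other than (S0) by $1,\dots,S$, and give the three arcs of stage $s$ the weights $0$, $3^{s-1}$ and $2\cdot3^{s-1}$. Different choices of arcs in these stages have different total weights, all lying in $[0,K-1]$, where $K=3^S$. Choose the weight of each arc of (S0) so that the corresponding route has total weight $K$ times its group number.

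Any other path of the chain shares its (S0) arc with a route, and its weight differs from the weight of that route by a nonzero integer of modulus less than $K$. Hence its weight lies strictly between $Ki$ and $K(i+1)$ for some $i\in\{0,\dots,\Gamma\}$.

Now add $R'\theta(z_1-z_2)$ to the cost of each arc of weight $\theta$. To the cost of bypass $i$, add
$$R'\Big[\big(Ki+\tfrac12\big)z_1+\big(\tfrac12-K(i+1)\big)z_2\Big].$$
The difference of two path costs then has the form $R'(\xi_1z_1+\xi_2z_2)+y$, where $y$ is bounded on $\mathbf H$ independently of $R'$. By (10), if $R'$ is large enough once $R$ has been fixed, this difference lies in $\operatorname{int}(\mathcal G_A)$ when $\xi_1,\xi_2\ge\frac12$. It lies outside $\mathcal G_A$ when $\min\{\xi_1,\xi_2\}\le-\frac12$.

The relevant differences are as follows.

- A chain path of weight $\theta$ minus bypass $i$ gives $\xi=(\theta-Ki-\frac12,\ K(i+1)-\theta-\frac12)$. So every chain path that is not a route is dominated by a bypass, and no route is dominated by a bypass.
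- Two chain paths of different weights, or two different bypasses, give $\xi_1=-\xi_2$ with $|\xi_1|\ge1$. Neither dominates the other.
- A bypass minus a chain path gives $\xi_1+\xi_2=1-K\le-2$. So no bypass is dominated by a chain path.

It remains to compare partners, which have equal weights. The difference $\mathcal T_{k_j}-\mathcal T_{l_j}$ is $Rz_{i(j)}$ plus a term bounded independently of $R$ and $R'$. Choose $R$ so large that every row of $A$ that is not a multiple of $a_{i(j)}$ is positive on this difference. Then $l_j$ is never dominated, and $k_j$ is dominated exactly when
$$g_j(f):=\langle a_{i(j)},\mathcal T_{k_j}(f)-\mathcal T_{l_j}(f)\rangle>0.$$
Moreover, $\sigma_{k_j}\le\max\{g_j,0\}$.

We have shown that every equilibrium is carried by routes and bypasses, and that among these paths only the $k_j$ can be dominated. For a flow carried by routes and bypasses, the path flows are the flows on the arcs of (S0) and on the bypasses. This proves (iii).

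**Step 5: a cancellation identity.** Let $f$ be carried by routes and bypasses. Put $y_i=f_{o_i}$, $x_j=f_{k_j}-f_{l_j}$ and, for $j'\in J_\alpha$,
$$D_{j'}=\sum_{j\in J_\alpha}s_{jj'}x_j .$$
This is the flow on $X^+_{j'}$ minus the flow on $X^-_{j'}$.

The constants of Step 4 do not contribute to $g_j$. The two stages (S2) belonging to $I\in\mathcal I_\alpha$ affect only $g_{j_\alpha}$, and together they contribute
$$\frac{x_{j_\alpha}}{2|\mathcal I_\alpha|}+\vartheta h_I\Big(f_{k^*_\alpha}-1+\sum_{i\in I}y_i\Big).$$
Consequently, for $j\in J_\alpha$,
$$\begin{aligned}g_j(f)={}&x_j+\sum_{j'\in J_\alpha}s_{jj'}\langle a_{i(j)},u_{i(j')}\rangle D_{j'}\\&+\vartheta\big[(f_{k_j}-1)^2+(f_{l_j}-1)^2\big]+\vartheta\,\mathbf 1_{\{j=j_\alpha\}}P_\alpha(f_{k^*_\alpha}-1,y).\end{aligned}\tag{11}$$
Sum (11) over $j\in J_\alpha$. The coefficient of each $D_{j'}$ is
$$(M-1)(1+\varepsilon)-M(1-\varepsilon)=(2M-1)\varepsilon-1=1.$$
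Since $\sum_{j'}s_{jj'}=-1$, we also have $\sum_{j'}D_{j'}=-\sum_jx_j$. The terms in the first line of (11) therefore cancel, and
$$\sum_{j\in J_\alpha}g_j(f)=\vartheta\Big[\sum_{k\in\mathcal R_\alpha}(f_k-1)^2+P_\alpha(f_{k^*_\alpha}-1,y)\Big].\tag{12}$$

If $f\in\mathbf E\cap\mathbf O$, then $g_j(f)\le0$ for all $j$, and (12) gives (ii). At $f=f^y$, formula (11) gives $g_{j_\alpha}=\vartheta P_\alpha(0,y)$, while all other $g_j$ vanish. So (i) follows from the upper bound in (2). □

**Remark 3.1** (i) The network does not depend on the functions $h_I$. The numbers $\vartheta,R,R'$ depend on them only through bounds for $|h_I|$ and $|h_I'|$ on $[-1,\hat d]$.

(ii) Adding one vector to all arcs of a stage and to all bypasses changes no difference of path costs. Hence all arc costs can be made to take their values in $\operatorname{int}(\mathcal G_A)$.

**Theorem 3.4** *Suppose that $Q$ is not a ray. Each of the following is realized by a series-parallel network with $Q$-costs that are polynomials of degree at most two.*

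(a) *Given a set $Z\subset\Sigma_n$ defined in $\Sigma_n$ by finitely many equations of degree at most two, an injective affine image of $Z$ is open and closed in $\mathbf E$.*

(b) *Given a compact semialgebraic set, a union of connected components of $\mathbf E$ is homeomorphic to it.*

(c) *Given $n\ge1$, the network has at most $C_0'n$ arcs, with $C_0'$ depending only on $A$ and $Q$, and an estimate $d(f,\mathbf E)\le C\,\Theta_\gamma(f)^\theta$ on $\mathbf H$ is possible only if $\theta\le2^{-n}$.*

*The same statements hold with $\Delta\mathbf E$ and $d(\Delta f,\Delta\mathbf E)$ in place of $\mathbf E$ and $d(f,\mathbf E)$.*

*Proof* (a) On $\Sigma_n$ we have $y_i^2=y_i(1-\sum_{i'\ne i}y_{i'})$. So we may assume that the defining polynomials $p_1,\dots,p_s$ contain no squares of variables. Such polynomials are admissible, with each $h_I$ of degree at most two, because $y_i=(t+y_i)-t$ and
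$$2y_iy_{i'}=(t+y_i+y_{i'})^2-(t+y_i)^2-(t+y_{i'})^2+t^2 .$$
Apply Proposition 3.2 to the $2s+1$ functions
$$\Big(t+\sum_iy_i-1\Big)^2,\qquad\pm p_1(y),\ \dots,\ \pm p_s(y).$$

Let $f\in\mathbf E\cap\mathbf O$ and $y=(f_{o_i})_i$. Adding all the inequalities in (ii) shows that $f_k=1$ on every $\mathcal R_\alpha$ and that $y\in\Sigma_n$. The individual inequalities then give $y\in Z$. These paths exhaust the demand, so $f=f^y$. The converse follows from (i). Hence
$$\mathbf E\cap\mathbf O=\{f^y:y\in Z\}.\tag{13}$$
This set is compact, and it is open in $\mathbf E$.

(b) A compact semialgebraic set is homeomorphic to a finite simplicial complex [1, Theorem 9.2.1]. After a barycentric subdivision, a set of vertices spans a simplex exactly when its elements are pairwise adjacent. The complex is then
$$\{y\in\Sigma_n:y_iy_{i'}=0\text{ for all distinct nonadjacent }i,i'\},$$
and (a) applies.

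(c) We use the classical repeated squaring example. On the simplex with coordinates $y_0,y_1,y_1',\dots,y_n,y_n'$, impose
$$y_i=y_i'\ \ (1\le i\le n),\qquad y_{i+1}=y_iy_i'\ \ (1\le i<n),\qquad y_ny_n'=0.$$
The only solution has $y_0=1$. Each equation has at most two monomials, so (iv) bounds the number of arcs by $C_0'n$.

For small $s>0$, take the point of the simplex with $y_i=y_i'=s^{2^{i-1}}$. By (i), $\Theta_\gamma(f^y)\le Cs^{2^n}$. Flows outside $\mathbf O$ are at distance at least $1$ from $f^y$, so (13) gives $d(f^y,\mathbf E)\ge s$. Letting $s\to0$ proves (c).

The statements about arc flows follow from Proposition 3.2(iii). □

Degree two is the lowest possible in (c). For affine costs, $r$ is continuous and piecewise affine, and Lemma 2.1(i) on each piece, together with compactness, gives $d(f,\mathbf E)\le Cr(f)$.

For smooth costs, the obstruction is not specific to Hölder estimates or to the function (1).

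**Definition 3.1** A *merit function* for a network is a continuous function $G:\mathbf H\times(\mathbb R^m)^{\mathcal P}\to\mathbb R_+$ such that $G(f,T)=0$ whenever $T_k-T_l\notin\operatorname{int}(\mathcal G_A)$ for all $k\sim l$ with $f_k>0$.

For example, $\varphi(\Theta_\gamma(f))$ and $\varphi(r(f))$ have the form $G(f,\mathcal T(f))$ for every continuous $\varphi\ge0$ with $\varphi(0)=0$.

**Theorem 3.5** *Suppose that $Q$ is not a ray. There is a series-parallel network with the following property. For every merit function $G$, there are $Q$-costs and flows $f^{(i)}\in\mathbf H$, $i\geq1$, such that*
$$d(f^{(i)},\mathbf E)\ge2^{-i},\qquad d(\Delta f^{(i)},\Delta\mathbf E)\ge2^{-i},\qquad G\big(f^{(i)},\mathcal T(f^{(i)})\big)\le4^{-i}.$$

*Proof* Apply Proposition 3.2 with $n=2$, $q=1$ and
$$P(t,y)=(t+y_1+y_2-1)^2+h(t+y_1),$$
where $h\in C^\infty(\mathbb R)$, $0\le h\le1$ and $|h'|\le1$. By Remark 3.1(i), all the other data can be fixed independently of $h$. Denote the path costs by $\mathcal T^h$, and put $f^s=f^{(s,1-s)}$ for $s\in[0,1]$.

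For $h=0$, every $f^s$ is an equilibrium by (i), so $G(f^s,\mathcal T^0(f^s))=0$. For general $h$, each vector $\mathcal T^h_k(f^s)-\mathcal T^0_k(f^s)$ equals $0$ or $\vartheta h(s)u$. By continuity of $G$, there are $\delta_i>0$, independent of $h$, such that $h(2^{-i})\le\delta_i$ implies $G(f^{2^{-i}},\mathcal T^h(f^{2^{-i}}))\le4^{-i}$.

Choose $h$ satisfying all these inequalities and vanishing only at $0$. Such a function is obtained by summing a locally finite family of bump functions covering $\mathbb R\setminus\{0\}$, with sufficiently small positive coefficients.

By (ii), the set $\mathbf E\cap\mathbf O$ contains no flow other than $f^0$. Hence $d(f^s,\mathbf E)\ge s$, and (iii) gives the same bound for arc flows. Take $f^{(i)}=f^{2^{-i}}$. □

We can now state the dichotomy.

**Theorem 3.6** *Let $Q\ne\{0\}$ be a convex cone contained in $\mathcal G_A$. The following statements are equivalent.*

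(a) *$Q$ is a ray.*

(b) *For every network and all $Q$-costs, there is $C$ such that $d(f,\mathbf E)\le C\sqrt{\Theta_\gamma(f)}$ on $\mathbf H$.*

(c) *Every series-parallel network has a merit function $G$ such that, for all $Q$-costs, there is $C$ with $d(f,\mathbf E)\le C\,G(f,\mathcal T(f))$ on $\mathbf H$.*

(d) *For every network and all $Q$-costs, $\mathbf E$ is connected.*

*Proof* If $Q=\mathbb R_+u$, then $Q$-costs have the form $\tau_e(v_e)u+b_e$, with $\tau_e'$ continuous and positive on a compact interval. So $(\mathcal H_1)$ holds with $\kappa=1$, and Theorem 3.1 gives (b) and (d). Clearly (b) implies (c).

If $Q$ is not a ray, then (c) fails by Theorem 3.5. Statement (d) fails by Theorem 3.4(b), applied to a set of two points. □

**Corollary 3.1** *If $Q$ is not a ray, there is a series-parallel network with quadratic $Q$-costs for which $\mathbf E$ is not a continuous image of the solution set of any problem*
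$$\text{find }x\in X\text{ such that }\max_{1\le i\le s}\langle F_i(x),x'-x\rangle\ge0\quad\forall x'\in X,$$
*with $X\subset\mathbb R^n$ compact and convex and $F_1,\dots,F_s$ continuous and monotone.*

*Proof* By the minimax theorem, $x$ is a solution exactly when it solves the variational inequality for $\sum_i\xi_iF_i$ for some $\xi\in\Sigma_s$. The solution set is therefore connected by Lemma 2.2; see also [23]. By Theorem 3.4(b), $\mathbf E$ can be disconnected. □

The problems in Corollary 3.1 include all continuous vector variational inequalities on compact convex sets that are monotone with respect to a polyhedral ordering cone with nonempty interior.

**Remark 3.2** Consider the Moreau–Yosida regularization
$$\Theta_{\gamma,\delta}(f)=\min_{g\in\mathbf H}\{\Theta_\gamma(g)+\delta\|f-g\|^2\},\qquad\delta>0,$$
used in [13,22]. At a minimizer $g$ we have $d(f,\mathbf E)\le\|f-g\|+d(g,\mathbf E)$. So the bounds of Theorems 3.1–3.3 remain true for the regularized functions, with the same exponents. Since $\Theta_{\gamma,\delta}\le\Theta_\gamma$, regularization does not remove the counterexamples.

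## 4 Application to a bi-objective traffic assignment problem

Let $m=p=2$ and let $A$ be the identity matrix. Suppose that
$$c_e(v)=(\tau_e(v_e),\zeta_e(v_e)),$$
where $\tau_e$ is the travel time and $\zeta_e$ is a second criterion, such as a toll or an emission. Then $\mathbf E$ is the set of weak vector equilibria of [3].

**Theorem 4.1**

(i) *Suppose that each $\zeta_e$ is constant. If each $\tau_e$ is $C^1$ with positive derivative, then on every network $\mathbf E$ is connected and $d(f,\mathbf E)\le C\sqrt{\Theta_\gamma(f)}$. If instead $\tau_e(s)=t_e+\beta_es^4$ with $\beta_e>0$, then $\mathbf E$ is connected and $d(f,\mathbf E)\le C\,\Theta_\gamma(f)^{1/8}$.*

(ii) *Let $0\le\rho_1<\rho_2$. The conclusions of Theorems 3.4 and 3.5 hold within the class of smooth costs with $\tau_e'>0$ and $\rho_1\le\zeta_e'/\tau_e'\le\rho_2$.*

(iii) *Suppose that each $\tau_e$ is $C^1$ with positive derivative and that each $\zeta_e$ is Lipschitz. Let $B$ have rows $(1,\rho)$ and $(\rho,1)$, where $0<\rho<1$. Then $d(f,\mathbf E)\le C\sqrt{\Theta^B_\gamma(f)}$ on every network.*

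*Proof* For (i), apply Theorem 3.1 with $u=(1,0)$. In the first case $\kappa=1$. In the second case $\kappa=4$, because $(s^4-t^4)(s-t)\ge|s-t|^5$ for $s,t\ge0$. For (ii), take the cone $Q$ generated by $(1,\rho_1)$ and $(1,\rho_2)$. For (iii), apply Theorem 3.2 with $\lambda=(1,0)$. □

**Remark 4.1** Part (i) covers the time-toll model of [20] with fixed tolls and the usual quartic travel times, for weak equilibria. It requires neither a common solution of the scalar problems nor strong monotonicity in the path flows. Part (ii) shows that no such general estimate survives if the ratio of the two marginal costs may vary in an interval, however short.

## 5 Conclusions

For smooth separable costs with nonzero derivatives in a convex subcone $Q$ of a polyhedral ordering cone, we have determined when vector network equilibria admit an error bound on all networks. This happens exactly when $Q$ is a ray, and the same condition characterizes connectedness of the equilibrium set on all networks (Theorem 3.6). Otherwise, every compact semialgebraic set occurs up to homeomorphism as a union of components, and no continuous merit function of the flow and the path costs gives an error bound for all such costs (Theorems 3.4 and 3.5). Under the monotonicity and Lipschitz hypotheses of Theorems 3.2 and 3.3, a square-root bound is restored by dilating the cone or by restricting to extension-parallel networks.

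The constants in our bounds depend on the network and may be large. The counterexamples use some nonconvex arc costs, and we have not classified the individual networks on which an error bound always holds.

## References

1. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
2. Charitha, C., Dutta, J.: Regularized gap functions and error bounds for vector variational inequalities. Pac. J. Optim. **6**, 497–510 (2010)
3. Chen, G.Y., Goh, C.J., Yang, X.Q.: Vector network equilibrium problems and nonlinear scalarization methods. Math. Methods Oper. Res. **49**, 239–253 (1999)
4. Chen, G.Y., Yen, N.D.: On the variational inequality model for network equilibrium. Internal Report 3.196 (724), Department of Mathematics, University of Pisa (1993)
5. Datta, R.S.: Universality of Nash equilibria. Math. Oper. Res. **28**, 424–432 (2003)
6. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
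7. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)
8. Goh, C.J., Yang, X.Q.: Vector equilibrium problem and vector optimization. Eur. J. Oper. Res. **116**, 615–628 (1999)
9. Gutiérrez, C., Huerga, L., Novo, V.: Nonlinear scalarization in multiobjective optimization with a polyhedral ordering cone. Int. Trans. Oper. Res. **25**, 763–779 (2018)
10. Henig, M.I.: Proper efficiency with respect to cones. J. Optim. Theory Appl. **36**, 387–407 (1982)
11. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
12. Holzman, R., Law-yone, N.: Network structure and strong equilibrium in route selection games. Math. Soc. Sci. **46**, 193–205 (2003)
13. Hung, N.V., Novo, V., Tam, V.M.: Error bound analysis for vector equilibrium problems with partial order provided by a polyhedral cone. J. Global Optim. **82**, 139–159 (2022)
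14. Li, S.J., Yang, X.Q., Chen, G.Y.: A note on vector network equilibrium principles. Math. Methods Oper. Res. **64**, 327–334 (2006)
15. Luc, D.T., Phuong, T.T.T.: Equilibrium in multi-criteria transportation networks. J. Optim. Theory Appl. **169**, 116–147 (2016)
16. Luo, Z.-Q., Tseng, P.: On the linear convergence of descent methods for convex essentially smooth minimization. SIAM J. Control Optim. **30**, 408–425 (1992)
17. Milchtaich, I.: Network topology and the efficiency of equilibrium. Games Econ. Behav. **57**, 321–346 (2006)
18. Mnëv, N.E.: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Topology and Geometry: Rohlin Seminar. Lecture Notes in Math. **1346**, pp. 527–543. Springer, Berlin (1988)
19. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
20. Wang, J.Y.T., Ehrgott, M.: Modelling route choice behaviour in a tolled road network with a time surplus maximisation bi-objective user equilibrium model. Transp. Res. Part B **57**, 342–360 (2013)
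21. Wardrop, J.G.: Some theoretical aspects of road traffic research. Proc. Inst. Civil Eng. Part II **1**, 325–378 (1952)
22. Yamashita, N., Fukushima, M.: Equivalent unconstrained minimization and global error bounds for variational inequality problems. SIAM J. Control Optim. **35**, 273–284 (1997)
23. Yen, N.D.: An introduction to vector variational inequalities and some new results. Acta Math. Vietnam. **41**, 505–529 (2016)
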